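\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[2]

\begin{document}
\title{Exact Semi-Finite Length Analysis for\\ the Gaussian Wire-tap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest number of equiprobable messages that can be sent over $n$ uses of the real Gaussian wire-tap channel under a maximal power constraint. The average decoding error probability is at most $\varepsilon$, and the leakage in variational distance is at most $\delta$. Existing upper and lower bounds on the logarithm of this number differ at the order $\sqrt n$. We determine it with error $o(1)$, for all fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, when the signal-to-noise ratio of the eavesdropper is positive and smaller than that of the legitimate receiver. The coefficient of $\log n$ is $1/2$. For small $\varepsilon$ and $\delta$, the constant term is explicit up to a one-dimensional integral, and a randomly binned spherical code attains it. Outside an explicit region, the sender should leave the message unprotected with a fixed probability, and the constant is the value of a concave maximization. The converse covers all stochastic encoders.
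\end{abstract}

\section{Introduction}
An expansion of an optimal coding length locates its true value only when the remainder vanishes. Second and third order analyses \cite{Strassen,PPV,TT} do not have this property. For this reason, Hayashi \cite{Hayashi} proposed semi-finite length analysis, in which an upper bound and a lower bound are both expanded through the constant term; see also \cite{Moulin}. The ideal outcome is that the two expansions coincide.

Among the tasks treated in \cite{Hayashi}, wire-tap channel coding \cite{Wyner} is the farthest from this outcome. For degraded conditional additive channels, the bounds in \cite{Hayashi} have different coefficients of $\sqrt n$, and their logarithmic terms are $-\frac12\log n$ and $+\frac12\log n$. For the power-constrained Gaussian wire-tap channel \cite{LH}, the best bounds known to us are those of Yang, Schaefer, and Poor \cite{YSP}. They also differ at the order $\sqrt n$, and have remainders $O(\log n)$. Both converses use a hypothesis test in the manner of \cite{HTW}, and depend on the two criteria essentially through $\varepsilon+\delta$. Even without an eavesdropper, the constant terms of the bounds in \cite{YKE,Taricco} differ by at least Euler's constant.

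In this paper, we obtain matching expansions for the Gaussian wire-tap channel with a maximal power constraint. Assume that the eavesdropper has a positive and strictly smaller signal-to-noise ratio, and fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Theorem \ref{T1} shows that the maximum size satisfies
\[
\log\sM_n^{\varepsilon,\delta}=A_1n+A_2\sqrt n+\tfrac12\log n+A_4+o(1)
\]
and gives all the coefficients. Hence, the size itself is determined within a factor $1+o(1)$.

The main work is the converse. One nat corresponds to a change of order $n^{-1/2}$ in $\varepsilon$ or $\delta$, and this precision is needed for an arbitrary stochastic encoder. The receiver need not decode the randomness of the encoder, and the output distribution is not prescribed. We use four ingredients.
\begin{enumerate}
\item Reverse hypercontractivity \cite{Borell} assigns to each codeword an effective amount of randomness, which limits both receivers. This inequality was introduced into converse proofs by Liu, van Handel, and Verd\'u \cite{LvHV}.
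\item Gaussian mixtures are log-convex up to a quadratic term. This converts events of probability $n^{-1/2}$ into events of constant probability. The same property underlies the anti-concentration results of Eldan and Lee \cite{EL} and Lehec \cite{Lehec}.
\item The Gaussian correlation inequality \cite{Royen} shows that the likelihoods of different messages overlap at least as much as in a random code. Hoehner and Kur \cite{HK} used it in this way for subexponentially many antipodal caps, and Mulgund \cite{Mulgund} proved a related comparison for Gaussian maxima. We remove symmetry by a rotation through $\pi/4$, a device that also appears in \cite{SSZ}.
\item Positive definiteness of the Gaussian noise operator bounds from below the background that the other codewords of a message create at the eavesdropper. This gives the secrecy part of the constant.
\end{enumerate}

Section \ref{S2} fixes the notation, and Section \ref{S3} states the result. Section \ref{S4} prepares the probabilistic tools. Section \ref{S5} proves the direct part. Section \ref{S6} derives a bound on the decoding error, and Section \ref{S7} uses it to prove the converse part. Section \ref{S8} concludes.

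\section{Preliminaries}\label{S2}
\subsection{Notations}
Logarithms are natural. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\gamma$ is Euler's constant. We put $a_+:=\max(a,0)$ and $[a]_J:=\max(-J,\min(a,J))$. The variables $\cE,\cE'$ are exponential with mean one and independent of everything else. Positive constants $c,C$ may change from line to line, but do not depend on $n$, the code, or the codeword. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, and let $N\sim\mu$. For $0<\theta<1$, put
\[
T_\theta F(y):=\E F(\theta y+\sqrt{1-\theta^2}N).
\]
This operator is self-adjoint on $L^2(\mu)$, and multiplies Hermite polynomials of degree $k$ by $\theta^k$. For $F\ge0$, the function $\log T_\theta F(y)+C|y|^2$ is convex, where $C$ depends only on $\theta$. For $|F|\le1$, the first and second directional derivatives of $T_\theta F$ are bounded by such a constant.

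\subsection{Information quantities for first and second order asymptotics}
An input is a vector $x\in\mathbb R^n$ with $u=u(x):=n-|x|^2\ge0$. For $0<\rho<1$ and $\sigma:=\sqrt{1-\rho^2}$, the channel $W_\rho$ outputs $y=\rho x+\sigma N$. After scaling, this is the Gaussian channel with signal-to-noise ratio $\rho^2/\sigma^2$. Its capacity and dispersion are
\[
C_\rho:=-\log\sigma,\qquad v_\rho^2:=\rho^2(2-\rho^2)/2 .
\]
All output densities are taken with respect to $\mu$. Thus,
\begin{equation}
\log W_\rho(y|x)=nC_\rho+\frac{2\rho\langle x,y\rangle-\rho^2|x|^2-\rho^2|y|^2}{2\sigma^2},\label{W}
\end{equation}
and $T_\theta W_\rho(\cdot|x)=W_{\rho\theta}(\cdot|x)$. The logarithm of any mixture of these densities becomes convex after adding $C|y|^2$.

Write $N=\tau\be+N^\perp$, where $\be:=x/|x|$ and $N^\perp\perp x$, and put $\zeta:=(|N^\perp|^2-n)/\sqrt n$. Define
\begin{align}
S=S(x,y)&:=\frac{\log W_\rho(y|x)-nC_\rho+\rho^2u/2}{\sqrt n}
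=\rho\sigma\frac{|x|}{\sqrt n}\tau-\frac{\rho^2}2\Big(\zeta+\frac{\tau^2}{\sqrt n}\Big),\label{S}\\
R=R(y)&:=\sqrt n\log(|y|^2/n).\nonumber
\end{align}
For $u=O(\sqrt n)$, we have
\begin{equation}
R=2\rho\sigma\tau+\sigma^2\zeta-\rho^2u/\sqrt n+o_P(1).\label{R}
\end{equation}

\subsection{Information quantities for higher order asymptotics}
When $u=o(\sqrt n)$, the pair $(S,R)$ converges to the centered normal distribution with covariance matrix
\[
\begin{pmatrix}v_\rho^2&\rho^2\sigma^2\\ \rho^2\sigma^2&2(1-\rho^4)\end{pmatrix}.
\]
We denote its density by $p_\rho(s,r)$, its second marginal by $p_\rho(r)$, and its conditional densities by $p_\rho(r|s)$ and $p_\rho(s|r)$. In particular, $p_\rho(r|s)$ has mean $k_\rho s$ and variance $2k_\rho$, where $k_\rho:=2\sigma^2/(2-\rho^2)$. Under $\mu$, the limit density of $R$ is the centered normal density $p_0(r)$ with variance $2$. The skewness correction is
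\[
E_\rho(a):=-\frac{\rho^2(3-2\rho^2)}{3(2-\rho^2)}(a^2-1).
\]

\section{Wire-tap Channel Coding}\label{S3}
\subsection{Problem formulation}
Fix $0<\rho_Z<\rho_Y<1$. The legitimate receiver observes the output $Y$ of $W_{\rho_Y}$, and the eavesdropper observes the output $Z$ of $W_{\rho_Z}$. We abbreviate the subscripts $\rho_Y,\rho_Z$ to $Y,Z$.

A code of size $\sM$ consists of probability measures $P_1,\ldots,P_\sM$ on $\{|x|^2\le n\}$ and a decoder. The message $M$ is uniform, and the input $X$ is drawn from $P_M$. Let $\sM_n^{\varepsilon,\delta}$ be the maximum size of a code such that
\[
\PP\{\hat M(Y)\ne M\}\le\varepsilon,\qquad \tfrac12\|P_{MZ}-P_M\times P_Z\|_1\le\delta .
\]

\subsection{Semi-finite block-length analysis}
Let $\varepsilon,\delta>0$ and $\varepsilon+\delta<1$. For $1-\delta<w\le1$, put
\begin{gather*}
\alpha:=\Phi^{-1}\Big(\frac\varepsilon w\Big),\qquad \beta:=\Phi^{-1}\Big(\frac{1-\delta}w\Big),\\
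s_Y:=v_Y\alpha,\qquad s_Z:=v_Z\beta,\qquad A:=\frac{v_Y}{\varphi(\alpha)},\qquad B:=\frac{v_Z}{\varphi(\beta)} .
\end{gather*}

\begin{lemma}\label{L1}
The difference $s_Y-s_Z$ has a unique maximizer $w$. It equals $1$ if and only if
\begin{equation}
\frac{v_Y\,\varepsilon}{\varphi(\Phi^{-1}(\varepsilon))}\le\frac{v_Z(1-\delta)}{\varphi(\Phi^{-1}(\delta))}.\label{cond}
\end{equation}
At the maximizer, the function
\[
j(\xi):=A\Phi(\alpha+\xi/v_Y)-B\Phi(\beta+\xi/v_Z)+B(1-\delta)-A\varepsilon
\]
satisfies $j(0)=0$, $j''(0)>0$, $j(-\infty)\ge0$, and $j(\xi)>0$ for all nonzero $\xi\in(-\infty,\infty]$.
\end{lemma}
\begin{IEEEproof}
Since $s_Y-s_Z\to-\infty$ as $w\downarrow1-\delta$, a maximizer exists. The derivative with respect to $\log w$ is $B\Phi(\beta)-A\Phi(\alpha)$. At a maximizer, it is nonnegative, and it vanishes if $w<1$. For $w=1$, this condition is \eqref{cond}.

Take any $w$ satisfying this condition. Then $j(0)=0\le j(-\infty)$. The sign of $j'(\xi)$ is that of
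\[
(\beta/v_Z-\alpha/v_Y)\xi+\tfrac12(v_Z^{-2}-v_Y^{-2})\xi^2 ,
\]
and $v_Z<v_Y$. The linear coefficient is positive, because otherwise $j$ would increase strictly on $(-\infty,0)$. So $j$ increases, decreases to $j(0)$, and increases again. This proves the claims on $j$.

Suppose that $w'\ne w$ gives at least the same value of $s_Y-s_Z$. With $\xi:=v_Z(\beta'-\beta)\ne0$, we have $\alpha'\ge\alpha+\xi/v_Y$. Since $w'\Phi(\alpha')=\varepsilon$ and $w'\Phi(\beta')=1-\delta$, we get $0\ge w'j(\xi)+(1-w')j(-\infty)>0$, a contradiction.
\end{IEEEproof}

From now on, $w$ is this maximizer. For a probability measure $\Pi$ on $[0,\infty)$, define
\begin{align}
\Gamma_\Pi(r)&:=\frac1{p_0(r)}\Big(w\int_{s_Z}^\infty p_Z(s,r)ds+(1-w)\int p_Z(r+t)\Pi(dt)\Big),\label{Gamma}\\
G_\Pi&:=\int p_Z(r|s_Z)\log\Gamma_\Pi(r)dr,\qquad G_*:=\sup_\Pi G_\Pi,\nonumber\\
D_Y&:=\int p_Y(r|s_Y)\log\frac{p_Y(r|s_Y)}{p_0(r)}dr=\frac{k_Y-1-\log k_Y}2+\frac{k_Y^2s_Y^2}4 .\nonumber
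\end{align}
We have $|\log\Gamma_\Pi(r)|\le C(1+r^2)$ uniformly in $\Pi$, so $G_*$ is finite. Put
\[
F_Y:=E_Y(\alpha)+\log A-D_Y-\gamma,\qquad F_Z:=-E_Z(\beta)+1+G_*-\log w .
\]

\begin{theorem}\label{T1}
For fixed $0<\rho_Z<\rho_Y<1$ and $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, we have
\begin{equation}
\log\sM_n^{\varepsilon,\delta}=n(C_Y-C_Z)+\sqrt n(v_Y\alpha-v_Z\beta)+\frac12\log n+F_Y+F_Z+o(1).\label{main}
\end{equation}
\end{theorem}
Sections \ref{S5} and \ref{S7} prove the direct and converse parts, respectively.

\begin{remark}
Under \eqref{cond}, no optimization remains. The coefficient of $\sqrt n$ is $v_Y\Phi^{-1}(\varepsilon)+v_Z\Phi^{-1}(\delta)$, and
\[
\Gamma_\Pi(r)=\frac{p_Z(r)}{p_0(r)}\Phi\Big(\frac{\bar vr}2-\frac{s_Z}{\bar v}\Big),\qquad \bar v^2:=\frac{\rho_Z^2}{1+\rho_Z^2}.
\]
For example, \eqref{cond} holds when $\delta\le1/2$ and $\Phi^{-1}(\varepsilon)\le-\sqrt{2/\pi}\,v_Y/v_Z$. The above coefficient is the one achieved in \cite{YSP}. By Lemma \ref{L1}, it is optimal exactly under \eqref{cond}.
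\end{remark}

\begin{remark}
When \eqref{cond} fails, our code reveals the message with probability $1-w$. The paper \cite[Theorem 10]{YSP} uses a mixture in the opposite direction, which gives up reliability. In our code, the unprotected codewords also help to hide the protected ones, and $\Pi$ describes their power. The functional $G_\Pi$ is concave in $\Pi$.
\end{remark}

\section{Gaussian Inequalities and Edgeworth Expansion}\label{S4}
\subsection{Known results}
\begin{proposition}[\cite{Nelson,Borell,Royen}]\label{P1}
The following statements hold, with norms taken under $\mu$.
\begin{enumerate}
\item[(a)] $\|T_\theta F\|_{1+(k-1)/\theta^2}\le\|F\|_k$ for $k>1$.
\item[(b)] Let $0<\kappa<1$, and let $N,N'\sim\mu$ be jointly Gaussian with cross-covariance $\varrho I$, where $0\le\varrho\le1-\kappa$. Then $\E[F(N)F'(N')]\ge\|F\|_\kappa\|F'\|_\kappa$ for $F,F'\ge0$.
\item[(c)] $\mu(\bigcap_m\mathcal C_m)\ge\prod_m\mu(\mathcal C_m)$ for finitely many closed convex sets $\mathcal C_m=-\mathcal C_m$.
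\end{enumerate}
\end{proposition}
Applying (a) to $1+F/k$ with $F\ge0$ and letting $k\to\infty$, we get
\begin{equation}
\int e^{T_\theta F/\theta^2}d\mu\le\Big(\int e^Fd\mu\Big)^{1/\theta^2}.\label{hyp}
\end{equation}

By rotation, $\sqrt nS$ is a sum of $n$ independent copies of $\rho\sigma\sqrt{1-u/n}\,N_1-\rho^2(N_1^2-1)/2$, where $N_1$ is standard normal. Their variance is $v_{\rho,u}^2:=v_\rho^2-\rho^2\sigma^2u/n$. Their moments are bounded and Cram\'er's condition holds, uniformly in $u$. Hence, the central limit theorem is uniform in $u\le n$, and we have the following expansion.

\begin{proposition}[{\cite[Chapter VI]{Petrov}}]\label{P2}
Uniformly in $s\in\mathbb R$ and $u\le n^{2/3}$,
\[
\PP\{S\le s\}=\Phi\Big(\frac s{v_{\rho,u}}\Big)-\frac{\varphi(s/v_\rho)}{v_\rho\sqrt n}E_\rho\Big(\frac s{v_\rho}\Big)+o(n^{-1/2}).
\]
\end{proposition}

The next result uses the expansion of the cone-packing bound in \cite{YKE}.

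\begin{proposition}[{\cite[Theorem 2, (13), (16)]{Taricco}}]\label{P3}
Fix $\Delta>0$. Draw $L$ independent codewords uniformly from the sphere of radius $\sqrt n$, where
\[
\log L=nC_Y+\sqrt ns_Y+\tfrac12\log n+F_Y-\Delta+o(1).
\]
For large $n$, the mean error probability of nearest neighbor decoding over $W_Y$ is at most $\Phi(\alpha)-c/\sqrt n$.
\end{proposition}

\subsection{Perturbation of a threshold}
We call a function $H(N)$ \emph{regular} if $H+C|N|^2$ is convex and $\E e^{H/C}\le C$. It may also depend on independent auxiliary variables, which we regard as part of $N^\perp$. Sums and maxima of finitely many regular functions are regular.

\begin{lemma}\label{L2}
A regular $H$ satisfies $H\le H^*(N^\perp)+C\tau^2$ with $H^*\ge0$ and $\E e^{H^*/C}\le C$. For $u\le n/2$, $s\in\mathbb R$, and $J\ge0$, we have
\[
\PP\{J\le\sqrt n|S-s|\le H\}\le\frac C{\sqrt n(1+J+|s|)}+\frac Cn .
\]
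\end{lemma}
\begin{IEEEproof}
Fix $N^\perp$. Convexity gives $H(\tau)\le C+\frac12\int_{\tau-1}^{\tau+1}H$. By Jensen's inequality,
\[
e^{H(\tau)/C-1}\le\E[e^{H/C}|N^\perp]/\varphi(|\tau|+1),
\]
which proves the first claim.

Discard the event $|\tau|>\log n$. On its complement, \eqref{S} gives $\partial_\tau S\ge\rho\sigma/2$. For an integer $k$, put $V_k:=C(1+k^2+H^*+|\zeta|)$. The points $\tau\in[k,k+1]$ in the event have length at most $CV_k/\sqrt n$, and there is no such point unless $V_k\ge1+J+|s|$. So the probability is at most $C\sum_ke^{-ck^2}\E V_k^2/(\sqrt n(1+J+|s|))$.
\end{IEEEproof}

Suppose that $u=o(n)$ and $s\to s_*$. For $J\ge1$ and $0<\eta<1$, put $I_\eta:=[s_*-2\eta,s_*-\eta)$. The \emph{critical segment} of $N^\perp$ consists of the points $\tau\be+N^\perp$ with $|\tau|\le\log n$ and $\sqrt n|S-s|\le J$. For a function $h(N)$, let $\underline h$ and $\overline h$ be the infimum and supremum of $[h]_J$ on this segment (zero if it is empty). When $S(N)\in I_\eta$, $|\tau|\le\log n$, and $n$ is large, every point of the segment has the form
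\begin{equation}
N+t\be,\qquad 0\le t\le3\eta/(\rho\sigma).\label{seg}
\end{equation}

\begin{lemma}\label{L3}
Put $\Lambda:=\sqrt n\big(\PP\{\sqrt n(S-s)\le h\}-\PP\{S\le s\}\big)$, and let $H$ be regular. Then
\begin{align*}
\Lambda&\ge\eta^{-1}\E[\underline h;S\in I_\eta]-C/J-CJ\eta-o(1)&&\text{if }h\ge-H,\\
\Lambda&\le\eta^{-1}\E[\overline h;S\in I_\eta]+C/J+CJ\eta+o(1)&&\text{if }h\le H.
\end{align*}
For fixed $J$ and $\eta$, the term $o(1)$ is uniform in $h$, and in $(x,s)$ when $u/n\to0$ and $s\to s_*$ uniformly.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{L2}, replacing $h$ with $[h]_J$ costs at most $C/J+o(1)$ in the required direction. We may assume $|\tau|\le\log n$ and $|\zeta|\le c\log n$. Given $N^\perp$, we then have $\partial_\tau S=\rho\sigma+o(1)$, and $S=s$ has a solution $\tau^*$. The conditional version of $\Lambda$ lies between $\underline h\varphi(\tau^*)/(\rho\sigma)-o(1)$ and $\overline h\varphi(\tau^*)/(\rho\sigma)+o(1)$. Also,
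\begin{equation}
\eta^{-1}\PP\{S\in I_\eta|N^\perp\}=\varphi(\tau^*)/(\rho\sigma)+O(\eta)+o(1).\label{thick}
\end{equation}
Averaging over $N^\perp$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{T1}: Direct Part}\label{S5}
\subsection{Code construction and decoding error}
Fix $\Delta>0$. By dominated convergence, there is a compactly supported $\Pi$ with $G_\Pi\ge G_*-\Delta$. Fix $0<c_0<\min(C_Z,C_Y-C_Z)$. Choose integers $L_1=we^\ell$ and $L_2=\lceil e^{n(C_Z-c_0)}\rceil$ with
\[
\ell=nC_Z+\sqrt ns_Z+E_Z(\beta)-1-G_\Pi+\Delta+o(1),
\]
and choose $\sM$ so that $L=\sM L_1$ satisfies Proposition \ref{P3}. Then $\log\sM$ is at least the RHS of \eqref{main} minus $3\Delta$.

For each message, independently draw $L_1$ codewords of the first kind and $L_2$ codewords of the second kind. All have uniform directions. The first kind has $u=0$, and the second kind has $\rho_Z^2u/\sqrt n\sim\Pi$. The sender selects the first kind with probability $w$, and sends a uniformly chosen codeword of the selected kind.

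Take $\rho'<\rho_Y$ with $C_{\rho'}>C_Y-c_0$. The receiver first looks for a codeword of the second kind whose angle with $Y$ has cosine at least $\rho'$. If none exists, he takes the nearest codeword of the first kind. A codeword independent of $Y$ passes the first test with probability $e^{-nC_{\rho'}+o(n)}$, while $\sM L_2=e^{n(C_Y-c_0)+o(n)}$. So the first test errs with exponentially small probability. By Proposition \ref{P3}, the mean error probability is at most $\varepsilon-c/\sqrt n$.

\subsection{Leakage}
Let $a_m$ be the density of $Z$ given $m$, let $\bar a$ be its average over $m$, and let $a_*:=\E a_m$ be its mean over codebooks. The leakage is $\sM^{-1}\sum_m\int(a_m-\bar a)_+d\mu$. Both kinds of codewords have total rate larger than $C_Z$. Truncate $W_Z$ at $e^{n(C_Z+c)}$ with small $c$. The removed mass and the integrated variance of the remaining part of $\bar a$ are exponentially small. Hence, so is $\E\|\bar a-a_*\|_1$. Up to this error, the mean leakage is at most
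\begin{equation}
1-w+\int\E\Big(\sum_{k\le L_1}\xi_k-a_*\Big)_+d\mu(z),\qquad\xi_k:=e^{-\ell}W_Z(z|X_k),\label{leak}
\end{equation}
where the $X_k$ are the codewords of the first kind for one message. The region $|R|>\log n$ contributes $O(1/n)$, and we omit it.

The pair $(S,|z|^2)$ is an invertible affine function of $(\tau,|N|^2)$. So Stirling's formula for the chi-square density shows that $(S,R)$ has density
\begin{equation}
(1+o(1))\,p_Z(s,r+\rho_Z^2u/\sqrt n),\label{local}
\end{equation}
uniformly for $|s|,|r|\le\log^2n$ and $u=O(\sqrt n)$. Under $\mu$, the density of $R$ is $(1+o(1))p_0(r)$ in this range.

Fix a small $\eta>0$ and a point $z$, and put $\Gamma:=\Gamma_\Pi(R(z))$. Let $\mathcal N$ be the number of terms with $\xi_k>\eta^2\Gamma$, and let $\Sigma$ be the centered sum of the other terms. By \eqref{Gamma} and \eqref{local}, $a_*$ exceeds the mean of the sum of these other terms by at least $(1-\eta)\Gamma$. Therefore,
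\begin{equation}
\Big(\sum_k\xi_k-a_*\Big)_+\le\sum_k\big(\xi_k-(1-2\eta)\Gamma\big)_++\Gamma(\mathcal N-1)_++\frac{\Sigma^2}{4\eta\Gamma}.\label{split}
\end{equation}
By \eqref{local}, the measure $\sum_k\E[\xi_k;\log\xi_k\in dt]$ has density at most $V/\sqrt n$ on $|t|\le\sqrt n$, where $V:=Cp_Z(R)/p_0(R)$. Thus,
\[
\E\Sigma^2\le\frac{\eta^2\Gamma V}{\sqrt n}+e^{-\sqrt n}a_*,\qquad \E\mathcal N\le\frac V{\sqrt n\eta^2\Gamma}+e^{-\sqrt n}a_* .
\]
The terms with $e^{-\sqrt n}$ are negligible, since $|\log\Gamma|=O(\log^2n)$. We have $\E(\mathcal N-1)_+\le\min(\E\mathcal N,(\E\mathcal N)^2)$. By dominated convergence, the last two terms of \eqref{split} contribute at most $(C\eta+o(1))/\sqrt n$.

By Proposition \ref{P2} and \eqref{local}, the first term contributes at most
\begin{align*}
&w\,\PP\{\log W_Z(Z|X_1)>\ell+\log((1-2\eta)\Gamma_\Pi(R))+\cE\}\\
&\qquad=w-w\Phi(\beta)-\frac{w(\Delta+\log(1-2\eta)+o(1))}{B\sqrt n},
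\end{align*}
where $Z$ is the output for $X_1$. Since $w\Phi(\beta)=1-\delta$, \eqref{leak} is at most $\delta-c/\sqrt n$ for small $\eta$.

Finally, redrawing the codewords of one message changes the optimal decoding error and the leakage by at most $2/\sM$. By the Efron--Stein inequality, both have variance $O(1/\sM)$. Hence, one codebook satisfies both constraints. Letting $\Delta\to0$ proves the direct part.

\section{Decoding Error of Stochastic Encoders}\label{S6}
In this section, $a_m$ is the density of $Y$ given $m$. For $K\ge2$, put
\[
\Xi_K:=\min(\log K,-\log\cE')+\cE .
\]
Its mean tends to $1+\gamma$ as $K\to\infty$. The following lemma sharpens the meta-converse bound \cite{PPV} at the order $n^{-1/2}$.

\begin{lemma}\label{L4}
Fix $K\ge2$ and $0<\theta_0<1$. Assume $\log\sM\ge cn$ and $c\le\lambda\sqrt n\le C$. Let $q_0$ be a probability density with $c\le q_0\le C$. Let $q\ge q_1:=T_{\theta_0}q_0$ satisfy $\int q\,d\mu\le1+K^{-2}$, and assume that $C|y|^2-\log q$ is convex. Then every code with error probability at most $\varepsilon$ satisfies
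\[
\PP\Big\{\log\frac{a_M(Y)}{\lambda\sM q(Y)}\le\Xi_K\Big\}\le\varepsilon+\lambda(1+K^{-1}+o(1)).
\]
\end{lemma}
\begin{IEEEproof}
Put $t_m:=\log(a_m/(\lambda\sM q))$, $Q:=q\mu$, and $\mathcal N(v):=\sum_mQ\{e^{t_m}>v\}$. Then
\begin{equation}
1-\varepsilon\le\int\max_m\frac{a_m}\sM d\mu=\lambda\int_0^\infty Q\{\max_me^{t_m}>v\}dv.\label{succ}
\end{equation}
Let $\eta_1:=n^{-1/8}$. We claim that, for each fixed $v>0$,
\begin{equation}
Q\{\max_mt_m>\log v+2\eta_1\}\le1-e^{-1/v}(1+1/v)+e^{-1/v}\mathcal N(v)+K^{-2}+o(1).\label{claim}
\end{equation}

\emph{Step 1: Convex sets.}
Let $\eta:=n^{-3/8}$ and $\theta:=\sqrt{1-\eta^2}$. Generate $y\sim q_1\mu$ as $y=\theta y_0+\eta N$, where $y_0\sim(T_{\theta_0/\theta}q_0)\mu$. Choose $C_1$ so that $t_m+C_1|y|^2$ is convex, and put $\chi:=C_1\eta^2(|N|^2-n)$. Given $y_0$, the set
\[
\mathcal C_m:=\{N:t_m(y)+\chi\le\log v+\eta_1\}
\]
is convex. With $\mathcal D_m:=\{t_m>\log v\}$, we have
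\[
\one\{N\notin\mathcal C_m\}\le\one\{y\in\mathcal D_m\}+\xi_m,\qquad\xi_m:=v^{-1}e^{t_m(y)+\chi}\one\{\chi>\eta_1\}.
\]
We show that $\sum_m\E\xi_m\to0$. The law of $(y_0,N)$ is at most $C\mu\times\mu$, and $\sum_me^{t_m}\le C\sqrt n\,\bar a$, where $\bar a$ is the density of $Y$. Under $\bar a(y)\,\mu\times\mu$, the vector $N$ is a mixture of normal vectors with mean $\eta\rho_Yx$ and covariance $(1-\eta^2\rho_Y^2)I$. For these, $\E e^{t(|N|^2-n)}\le e^{Cnt^2}$ when $0\le t\le1/4$. Chernoff's bound gives $\E[e^\chi;\chi>\eta_1]\le Ce^{-n^{1/8}}$, as required. Also, $\PP\{\chi<-\eta_1\}\to0$ under the original law.

\emph{Step 2: Correlation inequality.}
For independent $N_1,N_2\sim\mu$, the vectors $N^\pm:=(N_1\pm N_2)/\sqrt2$ are independent. Put $\pi_m:=\PP\{N^+\notin\mathcal C_m|y_0,N_1\}$ and $\Lambda:=\E[\sum_m\pi_m|y_0]$. Given $(y_0,N_1)$, the set of $N_2$ with $N^+,N^-\in\mathcal C_m$ is convex and symmetric, and has measure at least $1-2\pi_m$. Proposition \ref{P1}(c) yields
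\[
\PP\Big\{N\in\bigcap_m\mathcal C_m\Big|y_0\Big\}^2\ge\E\Big[\prod_m(1-2\pi_m)_+\Big|y_0\Big]\ge e^{-2\Lambda}-4\E\Big[\sum_m\pi_m^2\Big|y_0\Big].
\]
The second inequality uses $0\le e^{-a}-(1-a)_+\le a^2$ and Jensen's inequality.

Let $\theta_1^2:=1-\eta^2/2$. Markov's inequality gives $\mu(\mathcal D_m)\le C\sqrt n/\sM$. By Step 1 and Proposition \ref{P1}(a),
\[
\sum_m\E\pi_m^2\le C\sum_m\|T_{\theta_1}\one_{\mathcal D_m}\|_2^2+o(1)\le C\sum_m\mu(\mathcal D_m)^{1+\eta^2/4}+o(1)\to0 .
\]
Hence, under $q_1\mu$, the event in \eqref{claim} has probability at most $\E[1-e^{-\Lambda}]+o(1)$. Also, $\E\Lambda\le\mathcal N(v)+o(1)$. Bounding $1-e^{-\Lambda}$ by its tangent at $1/v$ and adding the mass of $Q-q_1\mu$, we obtain \eqref{claim}.

\emph{Step 3: Integration.}
In \eqref{succ}, use \eqref{claim} and bounded convergence for $v<K$, where the shift $2\eta_1$ costs $o(1)$. Use the union bound for $v\ge K$. We have $\int_0^\infty(1-e^{-1/v}(1+1/v))dv=1$. Let $F$ be the distribution function of $\min(K,1/\cE')$. With $t:=t_M(Y)$, the terms containing $\mathcal N$ add up to
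\[
\lambda\int_0^\infty F(v)\mathcal N(v)dv=\E\Big[e^{-t}\int_0^{e^t}F(v)dv\Big]=\PP\{t>\Xi_K\}.
\]
This proves the lemma.
\end{IEEEproof}

\section{Proof of Theorem \ref{T1}: Converse Part}\label{S7}
Fix $\Delta>0$, and let $\log\sM'$ be the RHS of \eqref{main} with $o(1)$ replaced by $\Delta$. Suppose that admissible codes of size $\sM\ge\sM'$ exist for infinitely many $n$. We derive a contradiction, passing to subsequences when needed. With $\lambda:=w/(A\sqrt n)$, we have
\begin{align}
\log(\lambda\sM')&=n(C_Y-C_Z)+\sqrt n(s_Y-s_Z)+\Delta_0,\nonumber\\
\Delta_0&:=\Delta+E_Y(\alpha)-E_Z(\beta)+1-\gamma-D_Y+G_*.\label{D0}
\end{align}

\subsection{Thresholds for each codeword}
Fix $\rho_Y=\rho_0>\rho_1>\rho_2>\rho_3>\rho_4=\rho_Z$. Let $Y_i$ be the output of $W_{\rho_i}$. The criteria involve only the marginal channels, so we may generate $Y_{i+1}$ from $Y_i$ by the kernel $T_{\rho_{i+1}/\rho_i}$, with $Y=Y_0$ and $Z=Y_4$. Write $\omega=(m,x)$ for the value of $(M,X)$, and $\PP_\omega,\E_\omega$ for conditioning on it. Let $a_i(m,\cdot)$ and $\bar a_i$ be the conditional and unconditional densities of $Y_i$. Unless stated otherwise, they are evaluated at $(M,Y_i)$. Put
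\[
g_i:=\log\frac{W_{\rho_i}(Y_i|X)}{a_i}.
\]
Since $e^{-g_i}$ is a likelihood ratio, and since $T_\theta$ preserves $\mu$, we have for $i<k$
\begin{equation}
\E_\omega[e^{-g_i}|Y_k]=e^{-g_k},\qquad\E[\bar a_k/\bar a_i]=1.\label{mart}
\end{equation}

Given $\omega$, the noises in $Y_i$ and $Y_k$ have correlation $\rho_k\sigma_i/(\rho_i\sigma_k)<1$. Fix $\kappa\in(0,1)$ such that all these correlations are at most $1-\kappa$. Write $\|F\|:=(\E_\omega F^\kappa)^{1/\kappa}$, and define four functions of $\omega$:
\begin{gather*}
\ell_1:=\log\|e^{g_1}\|,\qquad\ell_3:=\log\|e^{g_3}\|,\\
b:=-\log\|\min(1,1/\bar a_2)\|,\qquad\psi:=\log\Big(1+\E_\omega\frac{\bar a_3+\bar a_4}{\bar a_2}\Big).
\end{gather*}
Then $b,\psi\ge0$ and $\E e^\psi=3$. Proposition \ref{P1}(b) and \eqref{mart} give
\begin{equation}
\|e^{\ell_1-g_0}\|\le1,\qquad\|e^{\ell_3-g_i}\|\le1\ \ (i\le2),\qquad\|\bar a_k\|\le e^{b+\psi}\ \ (k=3,4).\label{tails}
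\end{equation}
Since $\|e^{g_1}\|\|e^{-g_1}\|\ge1$, we also have $\ell_3\le\ell_1$.

Given $K,\theta_0,q_0$ as in Lemma \ref{L4}, take $\Theta:=\rho_0^2/\rho_2^2>1$ and
\[
q:=q_1q_2,\qquad q_2:=\big(T_{\rho_2/\rho_0}[\min(1,K'/\bar a_2)^\kappa]\big)^{-\Theta/\kappa}\ge1 .
\]
Jensen's inequality and \eqref{hyp} give $\int q_2d\mu\le(1+1/K')^\Theta$. So $q$ satisfies Lemma \ref{L4} for a large constant $K'$. The constants below may depend on these choices. Define
\begin{align*}
\sqrt n\,s&:=\log(\lambda\sM')-nC_Y+\rho_Y^2u/2+\ell_1+\Theta b,\\
\sqrt n\,s'&:=-nC_Z+\rho_Z^2u/2+\ell_3+b+\psi,\\
h_Y&:=g_0-\ell_1+\log q(Y)-\Theta b+\Xi_K,\\
h_Z&:=g_4-\ell_3+\log\bar a_4-b-\psi+\cE,
\end{align*}
and
\[
\varepsilon(\omega):=\PP_\omega\{\sqrt n(S_Y-s)\le h_Y\},\qquad\delta(\omega):=\PP_\omega\{\sqrt n(S_Z-s')>h_Z\}.
\]
Lemma \ref{L4} bounds $\E\varepsilon(\omega)$, because $\sM'\le\sM$. Also, $\E\delta(\omega)=\E(1-\bar a_4/a_4)_+\le\delta$. Therefore,
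\begin{equation}
\E\cL\le w(1+K^{-1})+o(1),\qquad\cL:=\sqrt n\big(A(\varepsilon(\omega)-\varepsilon)+B(\delta(\omega)-\delta)\big).\label{budget}
\end{equation}
The thresholds $s,s'$ do not depend on $q$, and they satisfy
\begin{align}
\sqrt n\big((s-s_Y)-(s'-s_Z)\big)&=\Delta_0+U-\psi,\label{gap}\\
U&:=\ell_1-\ell_3+(\Theta-1)b+(\rho_Y^2-\rho_Z^2)u/2\ge0.\nonumber
\end{align}

Both $-h_Y$ and $h_Z$ are bounded above by regular functions, uniformly in $\omega$. Indeed, $\ell_1-g_0$ and $\log\bar a_4-b-\psi$ are regular by \eqref{W} and \eqref{tails}. The function $\Theta b-\log q_2$ is regular by the definition of $b$, and $\log q_1$ is bounded. Finally, \eqref{mart} and Jensen's inequality give
\[
g_4-\ell_3\le\kappa^{-1}\log\E_\omega[e^{\kappa(g_3-\ell_3)}|Z],
\]
and the RHS is regular.

\subsection{Classification of codewords}
Let $\Omega:=\{\omega:U\le n^{1/10},\ \psi\le n^{1/10},\ |s'-s_Z|\le n^{-1/5}\}$ and $\nu:=\PP(\cdot|\Omega)$.

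\begin{lemma}\label{L5}
The following statements hold.
\begin{enumerate}
\item[(a)] $\liminf\E[\cL;\Omega^c]\ge0$ for every choice of $K,\theta_0,q_0$.
\item[(b)] $\PP(\Omega)\to w$, $\E_\nu U\le C$, and $\PP\{\omega\notin\Omega,\ s\ge-J\}\to0$ for every $J$.
\item[(c)] $\nu\{S_Z\le s_Z,\ a_4>(1+\eta)\bar a_4\}\to0$ for every $\eta>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We can ignore $\{\psi>n^{1/10}\}$, since $\E e^\psi=3$ and $|\cL|\le C\sqrt n$. Put $\xi:=s'-s_Z$ and
\[
\mathcal J:=A\Phi(s/v_{Y,u})-B\Phi(s'/v_{Z,u})+j(-\infty).
\]
The central limit theorem gives $\cL/\sqrt n\ge\mathcal J-o(1)$ uniformly in $\omega$. For $u\le n^{2/3}$, Proposition \ref{P2} and Lemma \ref{L2} give
\begin{equation}
\cL\ge\sqrt n\mathcal J-\frac C{1+|s|}-\frac C{1+|s'|}-o(1).\label{crude}
\end{equation}
Fix a large $J$, and consider three cases.

\emph{Case 1: $U\le\sqrt n$ and $|\xi|\le1$.} Lemma \ref{L1}, \eqref{gap}, and \eqref{crude} give
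\[
\cL\ge c(U+\sqrt n\xi^2)-C(1+\psi).
\]

\emph{Case 2: $s<-J$.} By \eqref{gap}, $s'\le s+C$. If $u\le n^{2/3}$, then $\mathcal J\ge0$ because $v_Y>v_Z$. If $u>n^{2/3}$, then $s'\le-cn^{1/6}$, so $1-\delta(\omega)=o(n^{-1/2})$. Either way, $\cL\ge-C/J-o(1)$.

\emph{Case 3: all other $\omega$.} We claim that $\cL\ge c_J\sqrt n$ with $c_J>0$. Otherwise, there is a sequence of such $\omega$ with $\limsup\mathcal J\le0$, along which $s$, $s'$, and $u/\sqrt n$ converge in $[-\infty,\infty]$. If $u/\sqrt n\to\infty$, then $s\to\infty$ or $s'\to-\infty$. The first is impossible because $j(\infty)>0$, and the second because $s\ge-J$. If $u/\sqrt n$ is bounded, then \eqref{gap} gives $\lim\mathcal J\ge j(\lim\xi)$, with equality only if $\lim(s-s_Y)=\lim\xi$. Lemma \ref{L1} and $s\ge-J$ force both limits to be zero. Then $U=o(\sqrt n)$, which is Case 1.

Apply \eqref{budget} with $K=2$ and $q_0=1$. It follows that Case 3 has vanishing probability, and that $U+\sqrt n\xi^2$ has bounded expectation on Case 1. So the part of Case 1 outside $\Omega$ has vanishing probability. Since $\psi$ is uniformly integrable and $J$ is arbitrary, we obtain (a) and the last statement of (b).

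Next, $\varepsilon+o(1)\ge\E\varepsilon(\omega)\ge\PP(\Omega)\Phi(\alpha)-o(1)$, so $\limsup\PP(\Omega)\le w$. The event $\{\log(a_4/\bar a_4)\le\cE\}$ has probability at least $1-\delta=w\Phi(\beta)$. Up to probability $o(1)$, it is contained in $\{\omega\in\Omega,\ S_Z\le s_Z\}$, whose probability is $\PP(\Omega)\Phi(\beta)+o(1)$. Hence, $\PP(\Omega)\to w$ and the two events agree asymptotically. This proves (b) and (c).
\end{IEEEproof}

On $\Omega$, we apply Proposition \ref{P2}, \eqref{gap}, and $j\ge0$ to obtain
\begin{equation}
\E_\nu\cL\ge\Delta_0-E_Y(\alpha)+E_Z(\beta)+\E_\nu[U-\psi]+\Lambda_Y-\Lambda_Z-o(1),\label{core}
\end{equation}
where
\begin{align*}
\Lambda_Y&:=A\sqrt n\,\E_\nu[\varepsilon(\omega)-\PP_\omega\{S_Y\le s\}],\\
\Lambda_Z&:=B\sqrt n\,\E_\nu[1-\delta(\omega)-\PP_\omega\{S_Z\le s'\}].
\end{align*}
Lemma \ref{L2} gives $\Lambda_Z\le C$. Hence, \eqref{budget} and Lemma \ref{L5}(a) give $\Lambda_Y\le C$. It remains to evaluate these two terms.

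\subsection{Structure of the code}
In this subsection, $o_P$ and $O_P$ refer to $\nu$ unless stated otherwise. First, we show that the legitimate receiver can locate the codeword once he knows the message. Put
\begin{gather*}
\mathcal B(x):=\{x':|x'-x|^2\le\log n,\ |\langle x'-x,x\rangle|\le\log n\},\\
g_i^\circ:=-\log\int_{\mathcal B(x)}\frac{W_{\rho_i}(Y_i|x')}{W_{\rho_i}(Y_i|x)}P_m(dx')\ge g_i .
\end{gather*}
As in \eqref{mart}, we have $\E_\omega e^{g_4^\circ-g_0^\circ}=1$. Given $\omega$, we regard $g_i$ and $g_i^\circ$ as functions of the noise $N$ in $Y_i$.

\begin{lemma}\label{L6}
For $i\in\{0,4\}$, the variable $g_i^\circ$ differs by $o_P(1)$ from a function of $(\omega,N^\perp/|N^\perp|)$. Moreover,
\begin{gather}
|\partial_\tau g_i^\circ|\le Cn^{-1/2}\log n,\qquad g_i^\circ=-\log P_m(\mathcal B(x))+O_P(\log n),\label{loc1}\\
\sup_{0\le t\le1}|g_0(N+t\be)-g_0^\circ(N)|=o_P(1).\label{loc2}
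\end{gather}
\end{lemma}
\begin{IEEEproof}
The integrand is $\exp(\langle d,N\rangle-|d|^2/2)$ with $d:=\rho_i(x'-x)/\sigma_i$. This gives the bound on $\partial_\tau g_i^\circ$. Let $e^{\Psi(t)}$ be the average of $\exp(t\langle d,N^\perp\rangle-|d|^2/2)$ under $P_m(\cdot|\mathcal B(x))$, and let $\bar d$ be the average of $d$. For $0\le t\le2$, we have $\E_\omega e^{\Psi(t)}\le n^C$ and $\Psi(t)\ge t\langle\bar d,N^\perp\rangle-C\log n$. Since $\Psi$ is convex, its values and its Lipschitz constant near $t=1$ are $O_P(\log n)$. Taking $t=\sqrt n/|N^\perp|=1+O_P(n^{-1/2})$ proves everything except \eqref{loc2}.

Consider the statistic $(\log a_1-nC_{\rho_1}+nC_Z)/\sqrt n$. Under $\PP$, we have $\ell_3-O_P(1)\le g_1\le\ell_1+O_P(1)$. So the statistic is at most $O_P(1)$ on $\Omega$, and at least $-s-O_P(1)$ on $\Omega^c$. By Lemma \ref{L5}(b), $\one_\Omega$ equals a function of $(M,Y_1)$ with probability tending to one.

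Draw $X'$ from the posterior distribution of $X$ given $(M,Y_1)$. The events $(M,X)\in\Omega$ and $(M,X')\in\Omega$ then agree asymptotically. Given $(M,Y_2)$, let $V_x$ be the Lebesgue density of $Y_1$ for input $x$, and let $\bar V$ be its posterior average. Then $V_X/\bar V=e^{g_1-g_2}$ and $\int\sqrt{V_xV_{x'}}=e^{-c|x-x'|^2}$. Relative to two independent posterior samples given $(M,Y_2)$, the triple $(X,X',Y_1)$ has density $V_xV_{x'}/\bar V$. Hence,
\[
\PP\{|X-X'|^2>D,\ V_X/\bar V\le J,\ V_{X'}/\bar V\le J\}\le Je^{-cD}.
\]
By \eqref{tails} and Lemma \ref{L5}(b), $g_1-g_2\le\ell_1-\ell_3+O_P(1)=O_P(1)$. Thus, $|X-X'|=O_P(1)$.

Now draw $X''$ from the posterior distribution given $(M,Y_0)$. The triples $(M,X'',X')$ and $(M,X,X')$ have the same law under $\PP$. So $|X''-X|$, $u(X)$, and $u(X'')$ are $O_P(1)$. Since
\[
2\langle X''-X,X\rangle=u(X)-u(X'')-|X''-X|^2,
\]
we have $X''\in\mathcal B(X)$ with probability tending to one. That is, $g_0^\circ-g_0=o_P(1)$. The same holds at $N+\be$, whose law is contiguous to that of $N$. Finally, $e^{-g_0}-e^{-g_0^\circ}$ is nonnegative and convex in $\tau$. Together with \eqref{loc1}, this proves \eqref{loc2}.
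\end{IEEEproof}

Next, we describe the eavesdropper's output. Let $f_\rho:=\E_\nu W_\rho(\cdot|X)$ and $f:=f_{\rho_Z}$. Let $\hat f$ be the density of $\hat Z:=Z/|Z|$ under $\nu$, relative to the uniform distribution. When we discuss the eavesdropper, we omit the subscript $Z$ from $\rho,\sigma,p,S$, and write $R=R(Z)$.

By \eqref{tails} and Lemma \ref{L5}, $f_{\rho_3}(Y_3)\le\bar a_3/\PP(\Omega)=O_P(1)$. So $f_{\rho_3}$ is uniformly integrable under $\mu$. Truncate it, and use the Hermite expansion in $f_{\rho'}=T_{\rho'/\rho_3}f_{\rho_3}$. For any sequence $\theta\to1$, this gives
\begin{equation}
\|f_{\rho\theta}-f\|_1\to0,\qquad\E|f(\theta N+\sqrt{1-\theta^2}N')-f(N)|\to0,\label{stable}
\end{equation}
where $\theta\le1$ in the second statement, and $N,N'\sim\mu$ are independent.

For real $t$, put $\theta_t:=\exp(-t\sigma^2/(\rho^2\sqrt n))$. Changing $\rho$ to $\rho\theta_t$ shifts the limit law of $(\tau,\zeta)$ by $(-t\sigma/\rho,2t)$. By \eqref{S} and \eqref{R}, it shifts that of $(S,R)$ by $(-t,0)$. Taylor expansion of \eqref{W} gives the corresponding likelihood ratio:
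\begin{equation}
\frac{W_{\rho\theta_t}(Z|X)}{W_\rho(Z|X)}=\frac{p(S+t,R)}{p(S,R)}+o(1)\quad\text{in }L^1(\nu).\label{LAN}
\end{equation}

\begin{lemma}\label{L7}
The following statements hold.
\begin{enumerate}
\item[(a)] For every interval $I$, $\nu\{S\in I|Z\}=p(I|R)+o_P(1)$, where $p(I|r):=\int_Ip(s|r)ds$.
\item[(b)] $\log f(Z)=\log\hat f(\hat Z)+\log(p(R)/p_0(R))+o_P(1)$, and $\E_\nu|\log\hat f|\le C$.
\item[(c)] For every interval $I$, the covariance under $\nu$ of a uniformly bounded function of $\hat Z$ with $\one\{S_Z\in I\}$, or with $\one\{S_Y\in I\}$, tends to zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The conditional mean of the LHS of \eqref{LAN} given $Z$ is $f_{\rho\theta_t}/f$, which tends to one by \eqref{stable}. So the conditional moment generating function of $S$ given $Z$ approaches that of $p(\cdot|R)$ in probability, at every point. This proves (a).

Multiplying $Z$ by $e^{t/(2\sqrt n)}$ keeps $\hat Z$ and adds $t$ to $R$. As in \eqref{LAN}, the likelihood ratio of this change given $X$ is $p(S,R-t)/p(S,R)+o(1)$. By the preceding paragraph, its conditional mean given $Z$ is $p(R-t)/p(R)+o(1)$ in $L^1(\nu)$. Thus, the density $k$ of $(\hat Z,R)$ satisfies
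\[
\iint|k(\hat z,r-t)p(r)-k(\hat z,r)p(r-t)|\,d\hat z\,dr\to0 .
\]
Since $R$ is tight, we can integrate over $t$ and get $\|k-\hat fp\|_1\to0$. This proves the first part of (b). The second part follows from $\E_\nu[1/\hat f]\le1$, $\E_\nu[\hat f/f]\le1$, $f\le\bar a_4/\PP(\Omega)$, \eqref{tails}, and $\E_\nu[b+\psi]\le C$.

By (a) and this factorization, $\hat Z$ is asymptotically independent of $(S,R)$, and hence of the eavesdropper's pair $(\tau,\zeta)$. Let $\varrho$ be the correlation of the two noises. Given $(\omega,Z)$, the legitimate receiver's pair is $(\varrho\tau,\varrho^2\zeta)$ plus an asymptotically normal vector with a fixed law. This proves (c).
\end{IEEEproof}

\subsection{Contribution of the legitimate receiver}
We take limits in the order $n\to\infty$, $\eta\to0$, $J\to\infty$, $K\to\infty$, with $1/\eta,J,K$ integers. For the receiver under consideration, let $\nu_\eta:=\nu(\cdot|S\in I_\eta)$, where $s_*$ is $s_Y$ or $s_Z$. Then $\nu\{S\in I_\eta\}/\eta$ tends to $1/A$ or $1/B$, respectively. By a diagonal argument, we assume that the variables below converge jointly in law, with values in $[-\infty,\infty]$, under $\nu$ and every $\nu_\eta$.

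We write $\langle\xi\rangle$ for the mean of the limit law of $\xi$ under $\nu$. By Fatou's lemma, the limits of $\ell_1-\ell_3$, $b$, $\psi$, and $\log\hat f$ are integrable. By Lemmas \ref{L6} and \ref{L7}(c), each of these variables has the same limit law under $\nu_\eta$ as under $\nu$. So does $g_i^\circ-\ell_3$ for the receiver under consideration. After letting $n\to\infty$, we separate truncated sums by
\begin{equation}
\sum_{i=1}^k\min(\xi_i,J/k)\le\Big[\sum_{i=1}^k\xi_i\Big]_J\le\sum_{i=1}^k\max(\xi_i,-J/k).\label{clip}
\end{equation}

Now we choose $q_0$. Put
\[
\phi(z):=[\log\hat f(\hat z)]_K,\qquad\chi(y):=\Big[\log\frac{p_Y(R(y)|s_Y)}{p_0(R(y))}\Big]_K .
\]
Take $\theta_0,\theta_1<1$ with $\theta_0\theta_1=\rho_Z/\rho_Y$, and let $q_0$ be proportional to $\exp(T_{\theta_1}\phi+\chi)$. Since $T_{\theta_1}e^\chi$ is radial and $\phi$ depends only on the direction, the normalizing constant is at most
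\[
\int e^\chi T_{\theta_1}e^\phi d\mu=\int e^\chi d\mu\int e^\phi d\mu\le(1+e^{-K})^2+o(1).
\]
Hence, Jensen's inequality gives
\begin{equation}
\log q\ge T_{\rho_Z/\rho_Y}\phi+T_{\theta_0}\chi-2e^{-K}-o(1).\label{q}
\end{equation}
The RHS is bounded and Lipschitz, uniformly in $n$.

The mean of $T_{\rho_Z/\rho_Y}\phi(Y)$ under $\nu_\eta$ equals that of $\phi(Z)$. By Lemma \ref{L7}(c), it tends to $\langle[\log\hat f]_K\rangle$. The kernel $T_{\theta_0}$ maps $R$ asymptotically to $\theta_0^2R$ plus a centered normal variable of variance $2(1-\theta_0^4)$. Choosing $\theta_0=\theta_0(K)$ close enough to one, the limiting mean of $T_{\theta_0}\chi(Y)$ tends to $D_Y$ as $\eta\to0$ and $K\to\infty$.

By \eqref{seg} and \eqref{loc2}, we may replace $g_0$ on the critical segment by $g_0^\circ(N)$, with error $o_P(1)$. We may evaluate the RHS of \eqref{q} at $N$, with error $O(\eta)$. Lemma \ref{L3} and \eqref{clip} now give
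\begin{equation}
\liminf\Lambda_Y\ge\langle g_0^\circ-\ell_3\rangle-\langle\ell_1-\ell_3\rangle-\Theta\langle b\rangle+\langle\log\hat f\rangle+D_Y+1+\gamma-o_K(1),\label{Bob}
\end{equation}
where $o_K(1)\to0$ as $K\to\infty$. The negative part of $g_0^\circ-\ell_3$ has an exponential tail by \eqref{tails}. Since $\Lambda_Y\le C$, \eqref{Bob} shows that its limit law is integrable. Then $\E_\omega e^{g_4^\circ-g_0^\circ}=1$, Fatou's lemma, and Jensen's inequality yield
\begin{equation}
\langle g_4^\circ-\ell_3\rangle\le\langle g_0^\circ-\ell_3\rangle<\infty.\label{DP}
\end{equation}

\subsection{Contribution of the eavesdropper}
Write $a=a_4$ and $\bar a=\bar a_4$. Let $a^{\rm lo}(m,z)$ be the part of $\int W_Z(z|x')P_m(dx')$ coming from the set
\[
\mathcal A:=\{(m,x',z):(m,x')\in\Omega,\ S(x',z)\le s_Z-2n^{-1/5}\}.
\]
Put $a^{\rm hi}:=a-a^{\rm lo}$ and $\Gamma:=(\bar a-a^{\rm lo})_+$. Then
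\[
(a-\bar a)_+\ge(a^{\rm hi}-\Gamma)_+,\qquad(1-\Gamma/a^{\rm hi})_+\ge(1-\bar a/a)_+ .
\]
The first inequality gives $\delta\ge\E[(1-\Gamma/a^{\rm hi})_+;\mathcal A^c]$. For $\omega\in\Omega$, redefine $\delta(\omega)$ by replacing $h_Z$ with
\[
h:=\max\Big\{-n^{3/10},\ \min\Big\{h_Z,\ \log\frac{W_Z(Z|x)\Gamma}{a^{\rm hi}}-\ell_3-b-\psi+\cE\Big\}\Big\}.
\]
The event $\sqrt n(S-s')>-n^{3/10}$ excludes $\mathcal A$. So the two inequalities show that $\E\delta(\omega)\le\delta$ still holds. Hence, \eqref{budget}, \eqref{core}, and Lemma \ref{L5}(a) remain valid. Also, $h$ has a regular upper bound.

We bound $h$ at a point $N+t\be$ of the critical segment, where $S(N)\in I_\eta$. At this point, a codeword $x'$ counted in $a^{\rm lo}$ has $W_Z(z|x')/W_Z(z|x)\le e^{-n^{1/4}}$. By \eqref{loc1}, these codewords are negligible in $g_4^\circ$. Thus,
\begin{equation}
\log\big(W_Z(z|x)/a^{\rm hi}\big)\le g_4^\circ(N)+o_P(1).\label{hi}
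\end{equation}

Define $a^\eta$ in the same way as $a^{\rm lo}$, with the threshold $s_Z-\sqrt\eta$. With probability tending to one, $|\partial_\tau S(x',z)|\le C$ along \eqref{seg} for all $x'$. So, for small $\eta$, the codewords counted in $a^\eta(N)$ are counted in $a^{\rm lo}(N+t\be)$. By \eqref{W}, $k(t):=e^{\rho^2t^2/2}W_Z(z+\sigma t\be|x')$ is convex and positive. Therefore,
\[
k(0)-tk(-1)\le k(t)\le k(0)+tk(1)\qquad(0\le t\le1).
\]
Integrating these inequalities over $x'$, we obtain
\[
\Gamma(N+t\be)\le(\bar a-a^\eta)_+(N)+C\eta\big(\bar a(N+\be)+a(N-\be)\big).
\]
By Lemma \ref{L5}(c) and contiguity, $a(N-\be)\le2\bar a(N-\be)$ with probability tending to one. By Lemma \ref{L2}, $\log\bar a(N\pm\be)\le b+\psi+H^*+C(1+\tau^2)$. Under $\nu_\eta$, this bound is asymptotically tight, uniformly in $\eta$, by \eqref{thick} and $|\tau|\le C(1+|\zeta|)$. The same holds for $1/f(Z)$ by Lemma \ref{L7}.

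Combine these facts with \eqref{hi} and Lemma \ref{L7}(b). Outside an event whose probability under $\nu_\eta$ vanishes as $n\to\infty$ and $\eta\to0$, we have
\begin{equation}
\overline h\le\Big[g_4^\circ-\ell_3-b-\psi+\cE+\log\hat f+\log\frac{p(R)}{p_0(R)}+\log\Big(\frac1J+\frac{(\bar a-a^\eta)_+}f\Big)\Big]_J+o_P(1),\label{hbar}
\end{equation}
where the RHS is evaluated at $N$.

Let $(\mathsf R,\mathsf f,\bar{\mathsf a},\mathsf a)$ be the limit of $(R,f,\bar a,a^\eta)$ under $\nu_\eta$. Lemma \ref{L5}(c) gives $\mathsf a\le\bar{\mathsf a}<\infty$.

\begin{lemma}\label{L8}
There are a probability measure $\Pi$ on $[0,\infty)$ and functions $0\le\pi_\eta\le1$ such that $\pi_\eta(r)\to\int_{-\infty}^{s_Z}p(s|r)ds$ as $\eta\to0$, and
\[
\E[\bar{\mathsf a}/\mathsf f\,|\,\mathsf R]\le w+\frac{1-w}{p(\mathsf R)}\int p(\mathsf R+t)\Pi(dt),\qquad\E[\mathsf a/\mathsf f\,|\,\mathsf R]\ge w\pi_\eta(\mathsf R).
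\]
\end{lemma}
\begin{IEEEproof}
Choose $\Pi$ so that $(1-w)\Pi$ dominates a vague limit of the law of $\rho^2u/\sqrt n$ restricted to $\Omega^c$. By \eqref{R}, the vague limit of the law of $R$ under $\PP$ has density at most $wp(r)+(1-w)\int p(r+t)\Pi(dt)$. By Lemma \ref{L7}(a), for continuous compactly supported $\Psi\ge0$ and any $D>0$,
\[
\E_\nu[\Psi(R)\min(\bar a/f,D);S\in I_\eta]\le\int\Psi(R)p(I_\eta|R)\,\bar a\,d\mu+o(1).
\]
Letting $n\to\infty$ and then $D\to\infty$ proves the first inequality.

For the second, let $\tilde\mu$ be the product of the uniform distribution on messages and $\mu$. Write $(\cdot,\cdot)$ for its inner product. For $t\ge0$, put
\[
d_t(m,z):=\frac1{\PP(\Omega)}\int\one_\Omega(m,x)\one\{S+t\in I_\eta\}\frac{p(S+t,R)}{p(S,R)}W_Z(z|x)P_m(dx).
\]
Then $d_0\tilde\mu$ is the law of $(M,Z)$ under $\nu$, restricted to $S\in I_\eta$. By Lemma \ref{L5}(c) and $\bar a=O_P(1)$, $d_0$ is uniformly integrable. By Lemma \ref{L7}(a), its average over $m$ is $fp(I_\eta|R)+o(1)$ in $L^1(\mu)$.

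Let $T:=T_{\theta_t}$. Passing $Z$ through this kernel changes $S$ by $-t+o_P(1)$, and changes the channel to $W_{\rho\theta_t}$. So \eqref{LAN} gives
\begin{equation}
Td_0=d_t+o(1)\quad\text{in }L^1(\tilde\mu).\label{shift}
\end{equation}

Let $\Psi=\Psi(f,R)$ be a continuous compactly supported function of two variables. Put $F_1:=\Psi\min(d_0,D)$ and $F_2:=\Psi fp(I_\eta|R)$. By \eqref{stable}, one step of $T$ changes the bounded functions $\Psi$ and $F_2$ by $o(1)$ in probability under $\mu$. Since $T$ is positive definite,
\[
(F_1,TF_1)\ge2(F_1,TF_2)-(F_2,TF_2)\ge(F_2,F_2)-o_D(1)-o(1),
\]
where $o_D(1)\to0$ as $D\to\infty$. On the other hand, \eqref{shift} gives
\[
(F_1,TF_1)=\big(\Psi^2\min(d_0,D),T\min(d_0,D)\big)+o(1)\le\int\Psi^2\min(d_t,D)\,d_0\,d\tilde\mu+o(1).
\]
Also, $(F_2,F_2)=\int\Psi^2fp(I_\eta|R)\,d_0\,d\tilde\mu+o(1)$. Let $n\to\infty$ and then $D\to\infty$. Since $\Psi$ is arbitrary, the limit $\mathsf d_t$ of $d_t$ under $\nu_\eta$ satisfies
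\begin{equation}
\E[\mathsf d_t|\mathsf f,\mathsf R]\ge\mathsf f\,p(I_\eta|\mathsf R).\label{PSD}
\end{equation}

Put $c_k(r):=\inf_{s\in I_\eta}p(s-k\eta,r)/p(s,r)$. The intervals $I_\eta-k\eta$ are disjoint, so
\[
a^\eta\ge\PP(\Omega)\sum_{k\ge\eta^{-1/2}}c_k(R)\,d_{k\eta}.
\]
Thus, \eqref{PSD} proves the second inequality with $\pi_\eta(r):=p(I_\eta|r)\sum_{k\ge\eta^{-1/2}}c_k(r)$. This is a Riemann sum with the stated limit.
\end{IEEEproof}

Apply Lemma \ref{L3} to \eqref{hbar}, let $n\to\infty$, and use \eqref{clip}. Bound the last logarithm by Jensen's inequality given $\mathsf R$ and Lemma \ref{L8}. As $\eta\to0$, the resulting bound on $\E[(\bar{\mathsf a}-\mathsf a)/\mathsf f|\mathsf R=r]$ tends to $\Gamma_\Pi(r)p_0(r)/p(r)$, and the density of $\mathsf R$ tends to $p(r|s_Z)$. The integrands grow at most quadratically in $r$. Letting $J\to\infty$, we obtain
\begin{equation}
\limsup\Lambda_Z\le\langle g_4^\circ-\ell_3\rangle-\langle b\rangle-\langle\psi\rangle+1+\langle\log\hat f\rangle+G_*.\label{Eve}
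\end{equation}

\subsection{Completion of the proof}
Fatou's lemma and the uniform integrability of $\psi$ give
\[
\liminf\E_\nu[U-\psi]\ge\langle\ell_1-\ell_3\rangle+(\Theta-1)\langle b\rangle-\langle\psi\rangle .
\]
Substitute this, \eqref{Bob}, and \eqref{Eve} into \eqref{core}. All terms that depend on the code cancel, except for a difference that is nonnegative by \eqref{DP}. By \eqref{D0},
\[
\liminf\E_\nu\cL\ge\Delta_0-E_Y(\alpha)+E_Z(\beta)+D_Y+\gamma-G_*-o_K(1)=1+\Delta-o_K(1).
\]
Lemma \ref{L5} then gives $\liminf\E\cL\ge w(1+\Delta-o_K(1))$. For large $K$, this contradicts \eqref{budget}. The proof of Theorem \ref{T1} is complete.

\section{Conclusions}\label{S8}
We have determined the maximum message size of the Gaussian wire-tap channel within a factor $1+o(1)$, under the assumptions of Theorem \ref{T1}. Table \ref{tab} compares this precision with earlier work. Under \eqref{cond}, a random spherical code with random binning is optimal through the constant term. In that case, artificial noise, superposition, and power control cannot add a fixed positive number of nats.

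\begin{table}[h]
\centering
\caption{Gap between upper and lower bounds on the logarithm of the maximum size.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Wire-tap channel & Reference & Gap\\ \hline
Degraded and conditional additive & \cite{Hayashi} & $O(\sqrt n)$\\ \hline
Gaussian, maximal power constraint & \cite{YSP} & $O(\sqrt n)$\\ \hline
Gaussian, maximal power constraint & Theorem \ref{T1} & $o(1)$\\ \hline
\end{tabular}
\end{table}

Our converse uses compactness and gives no rate for the remainder, whereas \cite{Hayashi} asks for $O(1/\sqrt n)$ in each separate bound. Theorem \ref{T1} also does not cover the binary symmetric and BPSK examples of \cite{Hayashi}. We leave both questions open.

\begin{thebibliography}{99}
\bibitem{Strassen} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Information Theory}, 1962.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
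\bibitem{TT} V. Y. F. Tan and M. Tomamichel, ``The third-order term in the normal approximation for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Hayashi} M. Hayashi, ``Semi-finite length analysis for information theoretic tasks,'' arXiv:1811.00262, 2018.
\bibitem{Moulin} P. Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{LH} S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{YSP} W. Yang, R. F. Schaefer, and H. V. Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1706.03866.
\bibitem{HTW} M. Hayashi, H. Tyagi, and S. Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' in \emph{Proc. Allerton Conf.}, 2014.
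\bibitem{YKE} R. C. Yavas, V. Kostina, and M. Effros, ``Third-order analysis of channel coding in the small-to-moderate deviations regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{Taricco} G. Taricco, ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212, 2026.
\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{LvHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.
\bibitem{EL} R. Eldan and J. R. Lee, ``Regularization under diffusion and anticoncentration of the information content,'' \emph{Duke Math. J.}, vol. 167, 2018.
\bibitem{Lehec} J. Lehec, ``Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol. 25, 2016.
\bibitem{Royen} T. Royen, ``A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions,'' \emph{Far East J. Theor. Stat.}, vol. 48, 2014.
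\bibitem{HK} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv:2501.10607.
\bibitem{Mulgund} A. Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.
\bibitem{SSZ} G. Schechtman, T. Schlumprecht, and J. Zinn, ``On the Gaussian measure of the intersection,'' \emph{Ann. Probab.}, vol. 26, 1998.
\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.
\end{thebibliography}
\end{document}
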